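# On the minimax rate of convergence in Brownian semimartingale models with feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model $dX_t=\theta(Z_t)\,dt+dW_t$, $t\le T$, where $\theta$ belongs to a uniformly bounded, pointwise separable class $\Theta$ and the covariate $Z$ may depend on the past of $X$. The loss is the squared random metric $h^2(\theta,\psi)=\int_0^T(\theta-\psi)^2(Z_t)\,dt$, and risks are taken in the worst case over feedback rules. We define a deterministic entropy $H(T,\Theta)$ by counting the leaves of decision trees in which a comparison with gap $g$ costs $g^{-2}$. Up to universal factors and an additive constant, $H$ equals the minimax filtering risk and bounds the minimax estimation risk from above. It equals the estimation risk as soon as the drift also contains a control term with unknown gain in $\{0,1\}$, or in $[0,1]$ if $\Theta$ is convex. In linear models with a convex parameter set and a convex symmetric covariate set the control term can be dropped, at the price of an additive logarithm. For every convex $\Theta$, uniformly consistent estimation is possible if and only if $H=o(T)$. In particular it is impossible for monotone drifts. The maximum likelihood estimator attains the bound $H$ when $H\asymp T^a$ with $a<1/2$.

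*Keywords:* adaptive design; entropy; feedback capacity; maximum likelihood estimation; minimax rate; random metric

## 1. Introduction

For independent observations, entropy describes the difficulty of an estimation problem from both sides: it gives rates for suitable estimators, and it shows that no estimator does better (Le Cam 1973; Birgé 1983; Yang and Barron 1999). This paper develops such a two-sided theory for the Brownian semimartingale model

$$dX_t=\theta(Z_t)\,dt+dW_t,\qquad t\le T,\quad X_0=0. \tag{1.1}$$

Here $W$ is a Brownian motion, $Z$ is an observed, progressively measurable process with values in a measurable space $\mathcal Z$, and $\theta$ is an unknown member of a class $\Theta$. Writing $\|\cdot\|$ for the norm of $L^2[0,T]$, we measure errors in the random metric

$$h(\theta,\psi)=\|\theta(Z)-\psi(Z)\|.$$

Van Zanten (2005) bounded the error of the maximum likelihood estimator (MLE) by an entropy relative to $h$, and van der Meulen *et al.* (2006) treated posterior distributions. These are upper bounds. They use nets fixed before the data are seen, and they are applied by comparing $h$ with deterministic metrics. They leave open what can be achieved when $Z$ reacts to the observations and no such comparison is available, and which entropy then governs the problem.

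Throughout, $\Theta$ is a non-empty, uniformly bounded class of measurable functions. We assume that it is *pointwise separable*: every member is the pointwise limit of a sequence from a countable subclass $\Theta^\circ$. We put $B=\sup_{z,\theta,\psi}|\theta(z)-\psi(z)|$. Unless stated otherwise, constants in $\lesssim$ and $\asymp$ are universal. In particular, they do not depend on $B$.

A *design rule* specifies $Z$ as a progressively measurable functional of the path of $X$. By Girsanov's theorem, (1.1) then has a unique weak solution for every $\theta$. The worst-case minimax risks of estimation and of filtering are

$$R_T(\Theta)=\sup_Z\inf_{\hat\theta}\sup_{\theta\in\Theta}\mathbb E_\theta\,h^2(\hat\theta,\theta),\qquad 
P_T(\Theta)=\sup_Z\inf_{\hat\beta}\sup_{\theta\in\Theta}\mathbb E_\theta\|\hat\beta-\theta(Z)\|^2 .$$

The outer suprema are over design rules. The estimator $\hat\theta$ may use the whole path, whereas $\hat\beta$ must be progressively measurable. Since $h$ is not normalized, uniform consistency means $R_T=o(T)$.

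The relevant entropy comes from a noiseless search problem. Suppose that a question of the form "is $\theta(z)\le y$, or is $\theta(z)\ge y+g$?" costs $g^{-2}$. Let $N(T,\Theta)$ be the largest number of elements of $\Theta$ that can be told apart by adaptive questions of total cost at most $T$, and put $H(T,\Theta)=1+\log N(T,\Theta)$. We prove that for every class

$$1+P_T(\Theta)\asymp H(T,\Theta),\qquad R_T(\Theta)\lesssim H(T,\Theta). \tag{1.2}$$

The estimators achieving these bounds do not use the design rule, and work for every progressively measurable $Z$.

Our main conclusion is that under feedback, hindsight is of essentially no use. The second bound in (1.2) is sharp in the following three senses, even when the design rule is known.

- Let the drift be $\theta(Z_t)+bU_t$, with an observed control $|U_t|\le B$ and an unknown gain $b\in\{0,1\}$. Then $1+R_T\asymp H(T,\Theta)$ for every $\Theta$. For convex $\Theta$ the same holds with $b\in[0,1]$.
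- Let $\Theta$ be a convex set of linear functions on a convex symmetric set $\mathcal Z$. Then, with no control term, $H(T,\Theta)\lesssim R_T(\Theta)+\log(2+B^2T)$.
- For every convex $\Theta$ on any space $\mathcal Z$, again with no control term, $R_T(\Theta)=o(T)$ if and only if $H(T,\Theta)=o(T)$.

The answers can be far from the classical ones. For monotone drifts the risk is $O(T^{1/3})$ when $Z$ is independent of $W$, but $R_T\asymp T$. Subclasses of monotone functions realize every exponent between $1/3$ and $1$.

Two limitations should be stated. The lower bounds concern the worst design rule, so an individual rule may allow a faster rate. Also, $R_T$ can be much smaller than $H$ for a non-convex class without a control term (Section 6.3).

The closest earlier work is in sequential prediction. Trees of the kind we use go back to Littlestone (1988) and Rakhlin *et al.* (2015). The resulting fat-shattering dimension controls sequential covering numbers and prediction errors, in general with logarithmic losses (Rakhlin and Sridharan 2014; Block *et al.* 2021). Attias *et al.* (2023) use trees with varying gaps for noiseless prediction. The link between minimax filtering and capacity is due to Kadota *et al.* (1971) and No and Weissman (2013). Guo *et al.* (2005) point out that the corresponding relation between information and smoothing error fails under feedback. Lattimore (2023) showed that adaptive covariates carry a price in linear and kernel regression. The new points here are a formula for arbitrary classes with no logarithmic loss, and lower bounds of the same order for estimation from the whole path.

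Section 2 introduces the entropy. In Section 3 we construct a prior that charges every ball of the random metric, whatever the covariate path. Section 4 shows that the noiseless search can be carried out in noise with constant overhead. The main results, including a bound for the MLE, are in Section 5, and examples are in Section 6. An auxiliary inequality is proved in the Appendix.

## 2. The entropy of separating trees

**Definition 2.1.** *A separating tree in $S\subseteq\Theta$ is a finite rooted binary tree whose leaves are elements of $S$. Each internal node $v$ has a lower and an upper child, and carries a point $z_v\in\mathcal Z$ such that*

$$g_v=\min\{\theta(z_v):\theta\text{ a leaf below the upper child}\}-\max\{\theta(z_v):\theta\text{ a leaf below the lower child}\}>0 .$$

*The cost $c(\theta)$ of a leaf is the sum of $g_v^{-2}$ over its ancestors. We let $N(T,\Theta)$ be the largest number of leaves of a separating tree in $\Theta$ in which every leaf has cost at most $T$, and $H(T,\Theta)=1+\log N(T,\Theta)$.*

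Clearly $N(T,\Theta)\le2^{B^2T}$ and $N(T,a\Theta)=N(a^2T,\Theta)$. If $\Theta$ is convex and $B>0$, then at some point its values fill an interval of length $B/2$. Bisecting $2^k$ equally spaced values in this interval costs at most $k4^{k+1}/B^2$. Hence

$$H(T,\Theta)\gtrsim\log(2+B^2T)\qquad\text{for convex }\Theta. \tag{2.1}$$

In the proofs we replace the constraint on the cost by a penalty. For $\lambda>0$, the *weight* of a tree is the sum of $e^{-\lambda c(\theta)}$ over its leaves. Let $Q_\lambda(S)$ be the supremum of the weights of the separating trees in $S$, with $Q_\lambda(\varnothing)=0$. Then $Q_\lambda$ is increasing and is at least 1 on non-empty sets. Suppose that $S^-,S^+\subseteq S$, and that $\theta(z)-\psi(z)\ge g>0$ for some $z$ and all $\theta\in S^+$, $\psi\in S^-$. Joining two trees at a new root shows that

$$Q_\lambda(S^-)+Q_\lambda(S^+)\le e^{\lambda/g^2}Q_\lambda(S). \tag{2.2}$$

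Given a positive probability $\pi$ on the leaves of a tree, the *mass* of a node is the probability of the leaves below it. For an internal node $v$, let $q_v\in(0,1/2]$ be the smaller of the conditional probabilities of its two children.

**Lemma 2.1.** *If $Q_\lambda(\Theta)>e^x$ with $x\ge0$, there are a separating tree and a positive probability $\pi$ on its leaves such that every leaf has mass at most $e^{-x}$, and $\lambda g_v^{-2}\le2q_v$ at every internal node.*

**Proof.** Among the trees of weight greater than $e^x$, take one with the fewest leaves, and let $\pi(\theta)$ be proportional to $e^{-\lambda c(\theta)}$. The first assertion is clear. Replace a node $v$ by its heavier child. No remaining gap decreases, and the contribution of the leaves below $v$ is multiplied by at least $(1-q_v)e^{\lambda/g_v^2}$. By minimality this factor is less than 1. Hence $\lambda g_v^{-2}<-\log(1-q_v)\le2q_v$. □

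**Lemma 2.2.** *Let $H=H(T,\Theta)$ and $\lambda=3H/T$. Then $Q_\lambda(\Theta)\le e^H$.*

**Proof.** If not, apply Lemma 2.1 with $x=H$. Cut every branch at the first node of mass at most $e^{-H}$, and replace that node by one of the leaves below it. The new tree has at least $e^H>N(T,\Theta)$ leaves.

Let $v_1,\dots,v_m$ be the internal nodes on one of its branches. The mass of $v_m$ exceeds $e^{-H}$ and is at most $\prod_{i<m}(1-q_{v_i})$. Thus $\sum_{i\le m}q_{v_i}\le H+1/2$, and the cost of the branch is at most $(2H+1)/\lambda\le T$. This contradicts the definition of $N(T,\Theta)$. □

## 3. A uniform prior mass inequality

A *forecaster* consists of a probability space $(\Xi,\Pi)$ and a uniformly bounded rule which computes a number $g_t^\xi$ from $\xi\in\Xi$ and the covariates $(z_s)_{s\le t}$. We require that $g$ be progressively measurable, jointly with $\xi$, whenever the covariate is a progressively measurable process. Let $\kappa(T,\Theta)$ be the infimum of the numbers $K$ for which some forecaster satisfies

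$$\int\exp\Big(-\tfrac12\|g^\xi-\theta(z)\|^2\Big)\,\Pi(d\xi)\ge e^{-K}\quad\text{for all }\theta\in\Theta\text{ and all measurable paths }z. \tag{3.1}$$

This is a continuous-time form of the fractional covers of Alon *et al.* (2021) and Block *et al.* (2021).

The quantity $\kappa$ is increasing in $\Theta$ and is unchanged when $\Theta$ is translated by a bounded function. Let $N_\infty(\varepsilon,\Theta)$ be the covering number in the supremum norm, and let $a\ge1$. Then

$$\kappa(T,\Theta)\le\log N_\infty(\varepsilon,\Theta)+\tfrac12T\varepsilon^2,\quad \kappa(T,a\Theta)\le a^2\kappa(T,\Theta),\quad\kappa(T,\Theta+\Psi)\le2\kappa(T,\Theta)+2\kappa(T,\Psi). \tag{3.2}$$

The first bound uses the uniform prior on a net. The other two follow from Jensen's inequality, on scaling a forecaster or adding two independent ones.

**Theorem 3.1.** *We have $\kappa(T,\Theta)\lesssim H(T,\Theta)$.*

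As in Ben-David *et al.* (2009), the forecaster keeps a set of candidates and guesses how to shrink it. The rates at which it guesses are chosen by duality, which avoids a logarithmic loss.

**Proof.** Inequality (3.1) passes to pointwise limits, so we may assume that $\Theta$ is countable. Put $H=H(T,\Theta)$, $\lambda=3H/T$ and $Q=Q_\lambda$. The integers $k(\theta,z)=\lceil\theta(z)/\sqrt\lambda\rceil$ lie in a finite interval $J\subset\mathbb Z$. Let $\mathcal I$ consist of the non-empty sets of the form $\{k\in J:k\le j\}$ or $\{k\in J:k>j\}$. For non-empty $S\subseteq\Theta$, $z\in\mathcal Z$ and $I\in\mathcal I$, define

$$S(z,I)=\{\theta\in S:k(\theta,z)\in I\},\qquad p(I)=\max\Big(\frac{Q(S(z,I))}{Q(S)},\frac1{|J|^2}\Big).$$

If $n\ge1$ and both sets below are non-empty, then

$$p(\{k\le j\})+p(\{k>j+n\})\le e^{1/n^2}. \tag{3.3}$$

Indeed, the two subsets of $S$ are separated by a gap $n\sqrt\lambda$, so (2.2) applies. If one of the terms equals $|J|^{-2}$, the sum is at most $1+n^{-2}$.

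Lemma A.1 now gives a number $m$ and rates $r(I)\ge0$ such that

$$\sum_{I\in\mathcal I}r(I)\Big(\frac{1_I(k)}{p(I)^2}-1\Big)\ge(k-m)^2-C_0\qquad\text{for all }k\in J, \tag{3.4}$$

with $C_0$ universal. The pair $(m,r)$ can be taken from a finite list that does not depend on $S$ or $z$. We use the first pair in the list that satisfies (3.4).

Given a path $z$, define a jump process of sets with $S_0=\Theta$ as follows. At time $t$, compute $(m_t,r_t)$ from $(S_{t-},z_t)$, forecast $g_t=\sqrt\lambda\,m_t$, and jump to $S_{t-}(z_t,I)$ at rate $\lambda r_t(I)$. If the set becomes empty, stop jumping and use $m_t=0$. The rates are bounded, so the process can be obtained by thinning a marked Poisson process $\xi$ whose law $\Pi$ does not depend on $z$. Each $S_t$ is defined by finitely many constraints, and $Q(S)$ is the supremum of $Q(A)$ over the countably many finite sets $A\subseteq S$. This gives the required measurability.

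Fix $\theta\in\Theta$, write $k_t=k(\theta,z_t)$, and consider the bounded process

$$Y_t=\frac{1\{\theta\in S_t\}}{Q(S_t)^2}\exp\Big(\lambda\int_0^t\big(C_0-(k_s-m_s)^2\big)\,ds\Big),$$

which is read as zero when $\theta\notin S_t$. A jump of type $I$ multiplies $Y$ by at least $1_I(k_t)p(I)^{-2}$. By (3.4), $Y$ is a submartingale under $\Pi$. Since $Q\ge1$ on non-empty sets, Lemma 2.2 gives

$$\int\exp\big(-\lambda\|k-m\|^2\big)\,d\Pi\ge e^{-C_0\lambda T}Q(\Theta)^{-2}\ge e^{-(3C_0+2)H}.$$

Finally, $\frac12(g_t-\theta(z_t))^2\le\lambda(k_t-m_t)^2+\lambda$. So (3.1) holds with $K=(3C_0+5)H$. □

A forecaster yields an estimator of the drift by Bayes' formula:

$$\hat\beta_t=\frac{\int g_t^\xi L_t^\xi\,\Pi(d\xi)}{\int L_t^\xi\,\Pi(d\xi)},\qquad L_t^\xi=\exp\Big(\int_0^tg_s^\xi\,dX_s-\frac12\int_0^t(g_s^\xi)^2\,ds\Big). \tag{3.5}$$

The next result is a martingale version of a familiar bound on Bayes redundancy; compare Haussler and Opper (1997).

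**Proposition 3.2.** *Suppose that the forecaster satisfies (3.1). If (1.1) holds on some filtered probability space, with parameter $\theta_0\in\Theta$ and any progressively measurable $Z$, then $\mathbb E\|\hat\beta-\theta_0(Z)\|^2\le4K$.*

**Proof.** Let $M^\xi=\int(g^\xi-\theta_0(Z))\,dW$ and $\Lambda^\pm=\int\exp(\pm M^\xi-\frac12\langle M^\xi\rangle)\,\Pi(d\xi)$. By the stochastic Fubini theorem, $d\Lambda^+=\Lambda^+(\hat\beta-\theta_0(Z))\,dW$. Hence

$$\mathbb E\|\hat\beta-\theta_0(Z)\|^2=-2\,\mathbb E\log\Lambda_T^+ .$$

The Cauchy–Schwarz inequality and (3.1) give $\Lambda_T^+\Lambda_T^-\ge e^{-2K}$. Moreover, $\mathbb E\log\Lambda_T^-\le\log\mathbb E\Lambda_T^-=0$. □

## 4. Searching a tree in white noise

Let $C_T(\Theta)$ be the feedback capacity of the model: the supremum of the mutual information $I(\theta;X)$ over design rules and finitely supported priors. Call a design rule *simple* if it holds $Z$ constant on a bounded number of consecutive intervals, and at the start of each interval chooses the value and the duration from finite sets.

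**Theorem 4.1.** *There are a simple design rule and a finitely supported prior with $I(\theta;X)\ge\lfloor c\log N(T,\Theta)\rfloor$, where $c>0$ is universal.*

The difficulty is that one wrong answer sends the search into a subtree where the values of the true function are arbitrary. Making all answers reliable would cost a logarithmic factor. We use backtracking and random consistency checks instead, ideas which come from noisy computation and interactive coding (Feige *et al.* 1994; Schulman 1996). There is no sender who could transmit the checks, so we plant them in the prior.

**Proof.** We may assume that $N=N(T,\Theta)\ge2$. Put $x=\frac13\log N$ and $\lambda=x/T$. Then $Q_\lambda(\Theta)\ge Ne^{-\lambda T}>e^x$, so Lemma 2.1 provides a tree and a probability $\pi$. Set

$$L=20,\qquad\delta=\frac1{20},\qquad C_1=16(L+1)\Big(1+\log\frac{L+1}\delta\Big),\qquad D=\Big\lfloor\frac x{24C_1}\Big\rfloor .$$

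We shall achieve information at least $D$, and may assume that $D\ge1$.

*Step 1: stations.* Let $\eta(q)$ be the binary entropy function. For $q\le1/2$ we have $\max(q,q\log(1/q))\le\eta(q)\le1$. Starting from the root, follow each branch until the sum of $\eta(q_v)$ over the nodes passed reaches $L$, or until a leaf is met. Call the nodes so reached the *stations* of level 1. Repeat this from each station to obtain levels $2,\dots,D$. A leaf met early is given a formal copy of itself as its only successor. The root is the station of level 0.

Let $A$ be the station of level $D$ on a branch drawn from $\pi$. By the chain rule, its Shannon entropy $\operatorname{Ent}(A)$ is the expected sum of $\eta(q_v)$ over the ancestors of $A$. This is at least $LD\,\mathbb P(A\text{ is not a leaf})$. Since leaves have mass at most $e^{-x}$, it is also at least $x\,\mathbb P(A\text{ is a leaf})$. As $x\ge LD$,

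$$\operatorname{Ent}(A)\ge LD/2. \tag{4.1}$$

For each station $a$ of level $D$, fix a leaf $\theta_a$ below it. The true parameter will be $\theta_A$. Call the stations on the branch to $A$ *true*, and the others *false*.

*Step 2: probes.* To *probe* a station, walk down from it until a station of the next level is reached. At a node $v$, hold $Z=z_v$ for a time

$$t_v=\frac8{g_v^2}\log\frac{L+1}{\delta q_v},$$

and choose a child by comparing the average slope of $X$ with the midpoint of the gap. If $\theta_A$ lies below $v$, the probability of a wrong choice is at most $\exp(-t_vg_v^2/8)=\delta q_v/(L+1)$.

Along any walk between consecutive stations, $\sum q_v\le\sum\eta(q_v)\le L+1$. So a probe of a true station returns the next true station with probability at least $1-\delta$. Since $g_v^{-2}\le2q_v/\lambda$, every probe, of a true or a false station, lasts at most $C_1/\lambda$.

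*Step 3: marks.* Mark all true stations of levels $1,\dots,D$, and mark each false station independently with probability $\delta$. Denote the configuration of marks by $\mathcal M$. We take $(A,\mathcal M)$ independent of $W$. Given $A$, the law of $\mathcal M$ has density at most $\delta^{-D}$ with respect to independent marking of all these stations. Hence

$$I(A;\mathcal M)\le D\log(1/\delta)\le3D. \tag{4.2}$$

*Step 4: the search.* Define a *call* of a station recursively. If the station has level $D$, the whole search halts and outputs it. Otherwise the following is done twice, after which the call returns: probe the station and, if the resulting station is marked, call it. The search begins with a call of the root. We claim that, given $A$, it outputs $A$ within $24D$ probes with probability at least $1/2$.

Fix $A$. Different probes use disjoint increments of $W$, so we may generate their outcomes in advance. Attach the root to the empty word. To each word $wi$, with $w$ a word in $\{1,2\}$ of length less than $D$ and $i\in\{1,2\}$, attach the outcome of an independent probe of the station attached to $w$. This array is independent of the marks.

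Consider the modified search which halts only at $A$, and simply returns from false stations of level $D$. Which calls of true stations it makes depends on the array alone. Let $e_j$ be the probability that a call of the true station of level $j$ returns without halting. Then $e_D=0$ and $e_j\le(\delta+e_{j+1})^2$, so $e_j\le\delta$ for all $j$. Successive calls of this station use disjoint parts of the array. Its expected number of calls is therefore at most $(1-\delta)^{-1}\le2$.

Each such call has at most $2^i$ potential descendants $i$ levels below it that are reached through false stations only. Each of them requires marks at $i$ distinct false stations, which has probability $\delta^i$. Now

$$2\sum_{i\ge1}(2\delta)^i<\tfrac14 .$$

It follows that the expected number of calls of false stations of level $D$ is less than $1/4$. It also follows that the expected number of calls at levels less than $D$ is at most $3D$, so the expected number of probes is at most $6D$. By Markov's inequality, with probability at least $1/2-e_0$ the modified search halts within $24D$ probes without calling a false station of level $D$.

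The term $e_0$ is absorbed by the slack in the last display, whose left-hand side equals $2/9$, because $e_0\le4\delta^2=1/100$. The two searches agree until a station of level $D$ is first called. This proves the claim.

*Step 5: information.* Stop the search after $24D$ probes, which takes time at most $24DC_1/\lambda\le T$, and hold $Z$ fixed afterwards. Let $\hat A$ be the output, defined arbitrarily if there is none. The function $\varphi(a,\hat a)=1\{a=\hat a\}\log(1/\mathbb P(A=a))$ satisfies $\mathbb Ee^\varphi\le2$ under the product of the laws of $A$ and $\hat A$. The Donsker–Varadhan inequality and Step 4 therefore give

$$I(A;\mathcal M,X)\ge I(A;\hat A)\ge\tfrac12\operatorname{Ent}(A)-\log2 .$$

By (4.1) and (4.2), $I(A;X\mid\mathcal M)\ge5D-3D-\log2\ge D$. Choose a value of $\mathcal M$ for which the conditional information is at least $D$. For that value the search is a simple design rule, and the conditional law of $\theta_A$ is the required prior. □

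## 5. The minimax rate in the Brownian semimartingale model

We use two standard facts from filtering theory. Fix a design rule and a finitely supported prior, and let $\bar\beta_t=\mathbb E(\theta(Z_t)\mid X_s,\ s\le t)$. First, the innovation $X-\int\bar\beta\,dt$ is a Brownian motion in the filtration of $X$ (Liptser and Shiryayev 1977, Chapter 7). Second, by Kadota *et al.* (1971),

$$I(\theta;X)=\tfrac12\,\mathbb E\|\theta(Z)-\bar\beta\|^2. \tag{5.1}$$

**Theorem 5.1.** *For every uniformly bounded, pointwise separable class $\Theta$ and every $T>0$,*

$$1+P_T(\Theta)\asymp1+C_T(\Theta)\asymp1+\kappa(T,\Theta)\asymp H(T,\Theta),\qquad R_T(\Theta)\lesssim H(T,\Theta).$$

**Proof.** The filter $\bar\beta$ is the Bayes rule for the filtering problem, so (5.1) gives $2C_T\le P_T$. Theorem 4.1, Proposition 3.2 and Theorem 3.1 then give

$$H\lesssim1+2C_T\le1+P_T\le1+4\kappa\lesssim H.$$

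For the last assertion, take $\hat\beta$ from (3.5) and let $\hat\theta\in\Theta^\circ$ minimize $\|\hat\beta-\theta(Z)\|$ to within 1. Then $h(\hat\theta,\theta_0)\le2\|\hat\beta-\theta_0(Z)\|+1$ for every $\theta_0\in\Theta$. □

We turn to lower bounds for estimation. For $G\subseteq[0,1]$, let $\Theta_G$ be the class of functions $(z,u)\mapsto\theta(z)+bu$ on $\mathcal Z\times[-B,B]$, with $\theta\in\Theta$ and $b\in G$.

**Theorem 5.2.** *Let $\Theta$ be uniformly bounded and pointwise separable, and let $T>0$.*

(i) *We have $1+R_T(\Theta_{\{0,1\}})\asymp H(T,\Theta)$.*

(ii) *If $\Theta$ is convex, then $1+R_T(\Theta_{[0,1]})\asymp H(T,\Theta)$.*

(iii) *Let $\mathcal Z$ be a convex symmetric subset of a vector space, let $\Theta$ be a convex class of linear functions, and give $\mathcal Z$ the $\sigma$-field generated by $\Theta$. Then*

$$R_T(\Theta)+\log(2+B^2T)\asymp H(T,\Theta).$$

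The proof uses feedback to subtract the filter from the drift. The observation then reduces to the innovation, so a whole mixture of parameters has exactly the law of a single parameter.

**Lemma 5.3.** *Let $\Psi$ be a class of functions on a space $\mathcal Y$. Suppose that $\Theta$ contains functions $\theta_*$ and $\theta_\psi$, $\psi\in\Psi$. Suppose that for $y\in\mathcal Y$ and $u$ in the convex hull of $\{\psi(y):\psi\in\Psi\}$ there are points $\zeta(y,u)\in\mathcal Z$, measurable in $u$, such that $\theta_*(\zeta(y,u))$ is affine in $u$ and*

$$(\theta_\psi-\theta_*)(\zeta(y,u))=\psi(y)-u\qquad\text{for all }\psi\in\Psi.$$

*Then $H(T,\Psi)\lesssim1+R_T(\Theta)$.*

**Proof.** Apply Theorem 4.1 to $\Psi$. Denote the observed path in that model by $X'$, the simple rule by $y_t(X')$, the filter by $\bar\beta_t(X')$ and the information by $I$. Given a continuous path $X$, define $X'$ and $Z$ by

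$$X'_t=X_t+\int_0^t\big(\bar\beta_s(X')-\theta_*(Z_s)\big)\,ds,\qquad Z_s=\zeta\big(y_s(X'),\bar\beta_s(X')\big).$$

On each interval where $y$ is constant, Bayes' formula shows that $\bar\beta_s$ is a Lipschitz function of $X'_s$, its derivative being the posterior variance of $\psi(y)$. Solving interval by interval gives a unique non-anticipating solution. Thus $Z$ is a design rule, and $X$ and $X'$ generate the same filtration.

Under $\theta_\psi$ we have $dX'=\psi(y)\,dt+dW$. If $\psi$ is drawn from the prior, then

$$X-\int\theta_*(Z)\,dt=X'-\int\bar\beta\,dt$$

is the innovation. By weak uniqueness, $X$ has the same law as under $\theta_*$. For any estimator $\hat\theta$, formula (5.1) therefore gives

$$2I=\mathbb E\,h^2(\theta_\psi,\theta_*)\le2\,\mathbb E\,h^2(\hat\theta,\theta_\psi)+2\,\mathbb E_{\theta_*}h^2(\hat\theta,\theta_*)\le4\sup_\theta\mathbb E_\theta h^2(\hat\theta,\theta).$$

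Hence $R_T(\Theta)\ge I/2$. □

**Proof of Theorem 5.2.** Fix $\psi_*\in\Theta$. For the lower bounds in (i) and (ii), apply Lemma 5.3 to the class $\Theta_G$ with $\Psi=\Theta$. Take $\theta_\psi=(\psi,b=1)$, $\theta_*=(\psi_*,b=0)$ and $\zeta(z,u)=(z,\psi_*(z)-u)$.

For the upper bounds, (3.2) gives

$$\kappa(T,\Theta_{\{0,1\}})\lesssim\kappa(T,\Theta)+1,\qquad\kappa(T,\Theta_{[0,1]})\lesssim\kappa(T,\Theta)+\log(2+B^2T).$$

Now use Theorem 5.1, together with (2.1) in case (ii). The same two results give the upper bound in (iii).

For the lower bound in (iii), assume that $B>0$. Choose $\theta_\pm\in\Theta$ and $z_0\in\mathcal Z$ such that $v=\theta_+-\theta_-$ satisfies $v(z_0)\ge B/2$. For $\theta\in\Theta$ put

$$s=\frac{(\theta-\theta_-)(z_0)}{v(z_0)}\in[-2,2],\qquad\theta'=\theta-\theta_-+(1-s)v .$$

Then $\theta'(z_0)=v(z_0)$ and $|\theta'|\le4B$. With $\theta_*=(\theta_++\theta_-)/2$, we have

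$$\theta_*+\frac{\theta'}8=\frac18\,\theta+\frac{5-s}8\,\theta_++\frac{2+s}8\,\theta_-\in\Theta .$$

Let $\Psi=\{\theta'/72:\theta\in\Theta\}$, $\theta_\psi=\theta_*+9\psi$ and

$$\zeta(z,u)=\frac z9-\frac{8u}{v(z_0)}\,z_0 .$$

For $|u|\le B/18$ this point lies in $\mathcal Z$, and $(\theta_\psi-\theta_*)(\zeta(z,u))=\psi(z)-u$. By Lemma 5.3, $H(T,\Psi)\lesssim1+R_T(\Theta)$. Finally $\Theta\subseteq\theta_-+72\Psi+[-3,1]v$, so (3.2) and Theorem 5.1 give $H(T,\Theta)\lesssim H(T,\Psi)+\log(2+B^2T)$. □

For consistency, no structure on $\mathcal Z$ is needed.

**Theorem 5.4.** *Let $\Theta$ be convex, uniformly bounded and pointwise separable. If $H(T,\Theta)=o(T)$, then $R_T(\Theta)=o(T)$. Otherwise there is a constant $c(\Theta)>0$ such that $R_T(\Theta)\ge c(\Theta)T$ for all $T>0$.*

Here the filter is kept near zero by querying the posterior median, as in the feedback code of Horstein (1963).

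**Lemma 5.5.** *Let $n\ge2$, $k\ge1$, $\delta\ne0$ and $0\le\varepsilon\le\min(|\delta|/4,\,1/(3\sqrt T))$. Suppose that $\Theta$ contains $\theta_*$ and $\theta_i$, $i\in\{1,\dots,n\}^k$, and that there are points $z_{l,j}$, $1\le l\le k$, $1\le j<n$, with the following property: $(\theta_i-\theta_*)(z_{l,j})$ is within $\varepsilon$ of $\delta$ if $j\ge i_l$, and within $\varepsilon$ of $-\delta$ otherwise. If*

$$\delta^2T\exp(4\delta^2T/k)\le n/4,$$

*then $R_T(\Theta)\ge\delta^2T/16$.*

**Proof.** First consider the ideal model in which the deviations are exactly $\pm\delta$, with $i$ uniformly distributed. Divide $[0,T]$ into $k$ equal periods, and use only the points $z_{l,j}$ in period $l$. At the start of that period, $i_l$ is uniform and independent of the past. Let $\nu_t$ be its posterior law, let $d_t=\pm\delta$ be the current deviation, and let $\mu_t$ be the filter of $d_t$.

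On a grid of mesh $\Delta$ containing the start of each period, choose $j$ to minimize $|\mu_t|=|\delta|\,|2\nu_t(\{1,\dots,j\})-1|$. At grid times we then have $|\mu_t|\le|\delta|\max_j\nu_t(j)$. By Bayes' formula, with integrals taken from the start of the period,

$$\mathbb E\sum_j\nu_t(j)^2=\mathbb E\,\nu_t(i_l)=\frac1n\,\mathbb E\exp\Big(\int(d-\mu)\,dW+\frac12\int(d-\mu)^2\,ds\Big)\le\frac{e^{4\delta^2T/k}}n .$$

Between grid times, $\mu$ is a martingale whose volatility is the posterior variance of $d$, which is at most $\delta^2$. Hence $\mathbb E\|\mu\|^2\le1/4+\delta^4\Delta T$. The relative entropy of the mixture with respect to $\mathbb P_{\theta_*}$ is $\frac12\mathbb E\|\mu\|^2$. For small $\Delta$, Pinsker's inequality bounds their total variation distance by $1/3$.

Use the same design rule in the actual model. This changes each law by at most $\varepsilon\sqrt T/2\le1/6$ in total variation, so the actual mixture is within $1/2$ of $\mathbb P_{\theta_*}$. On every path, $h(\theta_i,\theta_*)\ge a:=\frac34|\delta|\sqrt T$. With $r=h(\hat\theta,\theta_*)$, the loss is $r^2$ under $\theta_*$ and at least $(a-r)_+^2$ under $\theta_i$. These add up to at least $a^2/2$. The maximal risk is therefore at least $a^2/8\ge\delta^2T/16$. □

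**Proof of Theorem 5.4.** The first assertion follows from Theorem 5.1. Suppose that $H(T,\Theta)\neq o(T)$. Since $Q_\lambda(\Theta)\ge N(T,\Theta)e^{-\lambda T}$ for all $T$, we have $Q_\lambda(\Theta)=\infty$ for some $\lambda=\gamma^2>0$.

In the trees of Lemma 2.1 we have $g_v\ge\gamma$ and $q_v\ge\lambda/(2B^2)$. So every leaf has depth at least $x/\log(2B^2/\lambda)$, where $x$ is arbitrarily large. Hence there are complete separating trees of any depth with all gaps at least $\gamma$.

We extract an ordered family by the argument of Hodges (1981). Recall that if the internal nodes of a complete binary tree of depth $Kd$ are coloured with $K$ colours, then a complete tree of depth $d$ embeds in it with all internal nodes of one colour, children being mapped to descendants on the same side.

Fix $\varepsilon>0$ and start from a very deep tree. Pick a leaf $\psi_1$, colour each node $v$ by $\psi_1(z_v)$ rounded to $\varepsilon\mathbb Z$, and pass to a subtree of a single colour $c_1$. Let $z_1$ be the point at its root. On one side of this root, all leaves satisfy $|\theta(z_1)-c_1|\ge\gamma/2$. Continue in the same way on that side. We obtain arbitrarily long sequences with

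$$|\psi_i(z_j)-c_i|\le\varepsilon\quad(j\ge i),\qquad|\psi_i(z_j)-c_j|\ge\gamma/2\quad(j<i).$$

By Ramsey's theorem there is a subsequence, of any prescribed length $n$, on which $c_i=c$ is constant and $|\psi_i(z_j)-c'|\le\varepsilon$ for some $c'$ and all $j<i$.

By convexity, $\theta_*=(\psi_1+\psi_n)/2$ belongs to $\Theta$. For $j<n$, the difference $(\psi_i-\theta_*)(z_j)$ is within $2\varepsilon$ of $\delta=(c-c')/2$ if $j\ge i$, and within $2\varepsilon$ of $-\delta$ otherwise. For small $\varepsilon$ we have $\gamma/5\le|\delta|\le B$. Given $T$, take $\varepsilon$ small and $n$ large, and apply Lemma 5.5 with $k=1$. This gives $R_T(\Theta)\ge\gamma^2T/400$. □

A complete tree of depth $\lfloor\gamma^2T\rfloor$ with gaps at least $\gamma$ costs at most $T$. The proof thus also shows that $H=o(T)$ exactly when the sequential fat-shattering dimension of Rakhlin *et al.* (2015) is finite at every scale.

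Finally we return to the MLE. Let $\ell(\theta)=\int_0^T\theta(Z)\,dX-\frac12\|\theta(Z)\|^2$. To avoid questions of existence and measurability, we call $\hat\theta\in\Theta^\circ$ an MLE if $\ell(\hat\theta)\ge\sup_{\Theta^\circ}\ell-1$.

**Theorem 5.6.** *Let $\Theta$ be uniformly bounded and pointwise separable, and suppose that*

$$\Sigma=\sum_{k\ge0}2^{-k}H(4^kT,\Theta)<\infty .$$

*If (1.1) holds with parameter $\theta_0\in\Theta$ and any progressively measurable $Z$, then an MLE exists, and every MLE satisfies $\mathbb E\,h^2(\hat\theta,\theta_0)\lesssim\Sigma$.*

In particular, if $H(T,\Theta)$ is of order $T^a$ with $a<1/2$, the risk of the MLE is $O(T^a)$. It is then rate optimal in the situations where $R_T$ is of the order of $H$.

**Proof.** We chain with priors in place of nets, in the spirit of Audibert and Bousquet (2007) and Block *et al.* (2021). Write $M(f)=\int_0^Tf\,dW$ and abbreviate $\theta(Z)$ to $\theta$. Let $\vartheta$ maximize $M(\theta-\theta_0)-\frac14h^2(\theta,\theta_0)$ over a finite set $\Theta'\subseteq\Theta^\circ$.

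Theorem 3.1, applied to $2^k\Theta$, gives forecasters $(\Pi_k,g_k)$ with

$$\int\exp\big(-\tfrac124^k\|g_k-\theta\|^2\big)\,d\Pi_k\ge e^{-K_k},\qquad K_k\lesssim H(4^kT,\Theta).$$

Given the underlying sample point, draw the $\xi_k$ independently, with $\Pi_k$-densities proportional to $\exp(-\frac124^k\|g_k-\vartheta\|^2)$. Let $D_k$ be the expected relative entropy of this law with respect to $\Pi_k$, and let $V_k=\mathbb E\|g_k-\vartheta\|^2$. Then $D_k+\frac124^kV_k\le K_k$.

Under $\mathbb P\otimes\Pi_k\otimes\Pi_{k+1}$, the variable $\exp(aM(f)-\frac12a^2\|f\|^2)$ has mean one for $f=g_{k+1}-g_k$. The Donsker–Varadhan inequality with $a=2^k$ gives

$$\mathbb E\,M(g_{k+1}-g_k)\le2^{-k}(D_k+D_{k+1})+2^k(V_k+V_{k+1})\le2^{-k}(2K_k+K_{k+1}).$$

The same argument with $a=1/4$ gives

$$\mathbb E\,M(g_0-\theta_0)\le4K_0+\tfrac14\mathbb E\,h^2(\vartheta,\theta_0).$$

With $a=2^k$ and the uniform law on $\Theta'$ as reference measure for $\vartheta$, it gives $\mathbb E\,M(\vartheta-g_k)\le2^{-k}(\log|\Theta'|+K_k)$, which tends to zero.

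Add these inequalities and let $\Theta'$ increase to $\Theta^\circ$. We obtain

$$\mathbb E\sup_{\theta\in\Theta^\circ}\Big(\ell(\theta)-\ell(\theta_0)+\tfrac14h^2(\theta,\theta_0)\Big)\lesssim\Sigma .$$

So $\sup_{\Theta^\circ}\ell$ is almost surely finite. By pointwise separability it is almost surely at least $\ell(\theta_0)$. Hence $\ell(\hat\theta)\ge\ell(\theta_0)-1$, and the result follows. □

## 6. Examples

### 6.1. Smooth drifts

Let $\Theta$ be a Hölder ball of smoothness $\alpha$ on $[0,1]^d$. Then $\log N_\infty(\varepsilon,\Theta)=O(\varepsilon^{-d/\alpha})$, so (3.2) and Theorem 5.1 give $H(T,\Theta)=O(T^{d/(2\alpha+d)})$. This is the classical rate for a deterministic design, so feedback does no harm. By Theorem 5.6 the MLE attains the rate for every covariate process when $\alpha>d/2$.

### 6.2. Linear regression

Let $\Theta$ and $\mathcal Z$ be the Euclidean unit ball of $\mathbb R^d$, with $\theta(z)=\langle\theta,z\rangle$. Suppose that $T\ge d^3$ and that $d$ exceeds a sufficiently large universal constant. A net gives $H\lesssim d\log T$. Bisecting the coordinates of the cube $[-d^{-1/2},d^{-1/2}]^d$ in turn, with budget $T/d$ for each, gives the reverse inequality. By Theorem 5.2(iii),

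$$R_T(\Theta)\asymp d\log T .$$

For covariates independent of $W$, least squares has risk at most $d$. Under feedback, no estimator avoids the logarithm, even with knowledge of the design rule. This is in line with the lower bound of Lattimore (2023).

### 6.3. Monotone drifts

Let $\Theta$ consist of the non-decreasing functions from $[0,1]$ to $[0,1]$. On every path, its entropy relative to $h$ at radius $\varepsilon$ is $O(\sqrt T/\varepsilon)$ (van der Vaart and Wellner 1996, Theorem 2.7.5). This gives risk $O(T^{1/3})$ when $Z$ is independent of $W$. However, bisection among the indicators $1_{[a,1]}$ shows that $N(T,\Theta)\ge2^{\lfloor T\rfloor}$. By Theorem 5.4, $R_T(\Theta)\asymp T$. So a small entropy of the realized metric does not guarantee that any consistent estimator exists.

Intermediate rates occur as well. For $s>0$, let $\Theta_s\subset\Theta$ consist of the functions with modulus of continuity at most $\omega(u)=(\log(e/u))^{-1/s}$.

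**Proposition 6.1.** *As $T\to\infty$, both $R_T(\Theta_s)$ and $H(T,\Theta_s)$ are of order $T^{(1+s)/(3+s)}$, with constants depending on $s$. For $s<1$ the MLE attains this rate.*

**Proof.** In this proof constants may depend on $s$. Put $k=\lceil T^{1/(3+s)}\rceil$ and $n=\lceil\exp(k^s)\rceil$. Non-decreasing step functions with values in $k^{-1}\mathbb Z$ and jumps in $n^{-1}\mathbb Z$ form a $2/k$-net in the supremum norm, whose logarithmic size is $O(k^{1+s})$. Hence $R_T\lesssim H\lesssim k^{1+s}+T/k^2$.

For the lower bound, divide $[0,1]$ into $k$ blocks, each made of $n$ cells of width $w=1/(kn)$. Let $\theta_i$ start at zero, rise linearly by $2\delta=a/k$ across cell $i_l$ of block $l$, and be constant elsewhere. Its increments over a distance $u$ are at most $(a/k)\min(u/w,\,ku+2)$. On the other hand, $\omega(u)\gtrsim u/(kw)$ for $u\le w$, and $\omega(u)\gtrsim u+1/k$ for $u\ge w$. So $\theta_i\in\Theta_s$ if $a=a(s)\le1/2$ is small enough.

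Let $z_{l,j}$ be the right endpoint of cell $j$ of block $l$, and let $\theta_*$ be the average of $\theta_{(1,\dots,1)}$ and $\theta_{(n,\dots,n)}$. Since $4\delta^2T/k\le k^s/4$, Lemma 5.5 applies with $\varepsilon=0$ for large $T$. It gives $R_T\gtrsim T/k^2$. The last assertion follows from Theorem 5.6. □

To see that Theorem 5.4 needs convexity, consider the indicators $1_{[a,1]}$ alone. They still have $H\asymp1+T$. But the class is totally ordered, so $h^2(\theta,\psi)=|\int_0^T(\theta-\psi)(Z)\,dt|$. An estimator that minimizes $|X_T-\int_0^T\theta(Z)\,dt|$ to within 1 satisfies $h^2(\hat\theta,\theta_0)\le2|W_T|+1$. Hence $R_T\lesssim1+\sqrt T$. By Theorem 5.2(i), one unknown binary gain raises this risk to order $T$.

## Appendix: Choice of the jump rates

Let $J$ and $\mathcal I$ be as in the proof of Theorem 3.1. Let $\mathcal P$ be the compact set of functions $p:\mathcal I\to[|J|^{-2},1]$ that satisfy (3.3).

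**Lemma A.1.** *There are a universal constant $C_0$ and a finite list of pairs $(m,r)\in\mathbb R\times[0,\infty)^{\mathcal I}$, depending only on $J$, such that for every $p\in\mathcal P$ some pair in the list satisfies (3.4).*

The first step is related to the separating tree argument of Mendelson and Vershynin (2003), in which a large variance forces a favourable split.

**Proof.** Fix $p\in\mathcal P$. Let $\mathcal N$ be the convex, possibly empty, set of probabilities $\nu$ on $J$ with $\nu(I)\le p(I)^2$ for all $I\in\mathcal I$. We first bound the variance of such a $\nu$.

Let $j$ be a median of $\nu$, and put $G(a)=\nu(k>j+a)$ for integers $a\ge0$, so that $G(a)\le1/2$. By (3.3), for $n\ge1$,

$$\sqrt{1-G(a)}+\sqrt{G(a+n)}\le1+2n^{-2}.$$

Since $\sqrt{1-x}\ge1-\frac35x$ on $[0,1/2]$, it follows that

$$G(a+n)\le\big(\tfrac35G(a)+2n^{-2}\big)^2 .$$

Let $a_i=8(2^i-1)$. If $G(a_i)\le4^{-i}/2$, as is the case for $i=0$, then

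$$G(a_{i+1})\le\big(\tfrac3{10}+\tfrac1{32}\big)^216^{-i}\le16^{-i}/8\le4^{-(i+1)}/2 .$$

By induction, $G(a)\lesssim a^{-4}$ for $a\ge1$. The lower tail is treated in the same way. So every $\nu\in\mathcal N$ has variance at most a universal constant $C$.

Applying this to the average of two members of $\mathcal N$ shows that their means differ by at most $2\sqrt C$. Hence there is an $m$ with $\int(k-m)^2\,d\nu\le5C$ for all $\nu\in\mathcal N$. For every probability $\nu$ on $J$ we now have

$$\sup_{r\ge0}\int\Big[\sum_{I\in\mathcal I}r(I)\Big(\frac{1_I(k)}{p(I)^2}-1\Big)-(k-m)^2\Big]\,\nu(dk)\ge-5C,$$

because the supremum is infinite when $\nu\notin\mathcal N$. By the minimax theorem, some $r$ satisfies (3.4) strictly with $C_0=5C+1$. The strict inequalities persist in a neighbourhood of $p$, and finitely many such neighbourhoods cover $\mathcal P$. □
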